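\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\arch}{\mathbb{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bundle}{\textsc{Bundle}}
\newcommand{\Infida}{\textsc{INFIDA}}

\begin{document}

\title{Inference Delivery Networks with Split Models:\\
Exact Thresholds Attained Without Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inference delivery network stores machine learning models along the paths followed by requests. When models are indivisible, a distributed online policy is known to collect a fraction $1-1/e$ of the gain of the best static allocation. Many current models instead consist of blocks shared by several variants, and a request can run different blocks on different nodes. The gain is then no longer submodular. We determine the best ratio achievable in polynomial time in this setting, under two conditions: a split execution costs at least as much as running the same variant whole on any node it uses, and a node may exceed its budget by one model. For every architecture, a distributed policy that never splits an execution attains the ratio $1-e^{-\gamma}$ with $O(\sqrt T)$ adversarial regret, where $\gamma$ is the value of a linear program that depends only on the architecture. On arbitrary paths, any larger ratio is NP-hard if links may charge for carrying intermediate results. Without such charges, the same holds in the limit of deep stacks of the architecture. For nested variants, such as early exits, the worst-case threshold is exactly $1-e^{-1/e}\approx0.308$. If budgets are strict and a model need not fit on a node, every constant ratio is NP-hard.
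\end{abstract}

\section{Introduction}
\label{sec:intro}

Si Salem et al.~\cite{idn} proposed \emph{inference delivery networks} (IDNs) as a way to serve machine learning requests between the end device and the cloud. A request travels toward a repository and can be answered by a model stored at an intermediate node. Their policy, \Infida, chooses the stored models online. Against an adversary, it asymptotically obtains a fraction $1-1/e$ of the gain of the best static allocation, while exceeding each budget by at most one model.

That analysis treats a model as one object that runs on one node. The authors mention model splitting, possibly combined with early exits, as a separate concern that an enhanced scheme could accommodate. This case has since become central. Early-exit networks~\cite{branchy}, networks with removable layers~\cite{layerdrop}, and backbones with adapters~\cite{adapters} all form several variants from a common set of blocks. An operator can replicate some blocks widely, store others sparingly, and let each request find the blocks it needs along its path.

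Splitting changes the nature of the problem. A block can be worthless until another one is placed on the same path. The gain is therefore not submodular, and the guarantees of~\cite{idn,osm} do not apply. Two questions follow. How much of the gain of the best split allocation can an efficient policy collect? And how should that policy split?

We answer both for cost models in which splitting saves memory but does not make an execution cheaper (property~\eqref{eq:P} below). The first answer is $1-e^{-\gamma}$, for a number $\gamma\in(0,1]$ determined by the architecture. The second is that the optimal worst-case ratio needs no splitting at all. Our contributions are the following.

\begin{enumerate}
\item We extend the IDN model to arbitrary block architectures and define their \emph{bundling coefficient} $\gamma$ (Sec.~\ref{sec:design}).
\item We give \Bundle, a distributed policy that stores groups of blocks and serves each request on a single node (Sec.~\ref{sec:algo}). With $\beta$ times the budget plus one model, it has $O(\sqrt T)$ $(1-e^{-\beta\gamma})$-regret against the best split allocation (Theorem~\ref{th:regret}).
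\item We prove that this ratio cannot be improved in polynomial time, for any architecture and any $\beta$, unless $\mathrm{NP}=\mathrm{RP}$. The result allows arbitrary paths and links that charge for intermediate results. For deep stacks of an architecture it holds without those charges (Theorem~\ref{th:hard}).
\item We evaluate $\gamma$ for common architectures (Table~\ref{tab:values}). For nested variants the threshold is $1-e^{-1/e}$. Multiplying the budgets by $e$ restores the ratio $1-1/e$, and no smaller factor does (Corollary~\ref{cor:nested}).
\item Under strict budgets, we obtain a ratio depending only on $\gamma$ when each model fits on each node. Without this condition every constant ratio is NP-hard, already for models with two blocks (Corollary~\ref{cor:strict} and Theorem~\ref{th:nofit}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

The ratio $1-1/e$ for placing indivisible objects along paths goes back to work on caching~\cite{femto,ioannidis}. It was extended to models with serving capacities and adversarial requests in~\cite{idn}, and to weighted threshold potentials over matroids in~\cite{osm}. All of these objectives are submodular.

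Split execution was developed in~\cite{neurosurgeon,ddnn}. Later work optimizes the routing of split jobs~\cite{splitjobs}, the deployment of early-exit networks over tiers~\cite{dynamicdnn}, the placement of shared modules~\cite{s2m3}, the placement of language model blocks~\cite{geollm}, and the joint choice of cuts and chains~\cite{hara}. TrimCaching~\cite{trim} exploits shared parameters inside each cache. SlimCaching~\cite{slim} studies the non-submodular problem of caching experts. Similar dependencies arise in layered video caching~\cite{layered} and in ordered service chains, where~\cite{tomassilli} minimizes the cost of serving all demands. To our knowledge, none of these works determines an approximation threshold for the gain of split models with shared blocks, or gives an adversarial regret bound for it.

Several ingredients of our proofs are known. We take the rounding procedure of~\cite{byrka} and its product-form analysis from~\cite{idn}. Optimizing the concave function $1-e^{-y}$ is the idea behind convex rounding~\cite{dry}. The geometric stretching that gives the factor $e$ for nested variants resembles randomized online bidding~\cite{bidding}. Our main reduction descends from the hardness of coverage~\cite{feige} and of submodular welfare~\cite{klmm}. Tight Poisson-type thresholds for a family of submodular coverage problems appear in~\cite{concavecov}. The many scales in the proof of Theorem~\ref{th:nofit} follow the hardness proofs for unique coverage~\cite{demaine,gurulee}. The new element is a pair of dual linear programs attached to an architecture. The primal turns any split allocation into a fractional unsplit one, and the dual specifies the requests of a hard instance.

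\section{Inference System Design}
\label{sec:design}

We follow~\cite{idn}, whose setting corresponds to models made of a single block. We write $[J]=\{1,\dots,J\}$.

\subsection{Compute Nodes and Models}

The network has a set $\mathcal V$ of compute nodes, and node $v$ has a budget $b^v$. It also has repositories, whose content is fixed, and routers, which store nothing. Each task $i$ has its own set $\mathcal M_i$ of models.

Every model has an \emph{architecture} $\arch$. This consists of blocks $1,\dots,J$, numbered in execution order, rational sizes $s_j>0$, and a family $\mathcal A$ of nonempty subsets of $[J]$ called \emph{variants}. Each block belongs to some variant. A nonempty set $B\subseteq[J]$ is a \emph{bundle}, and its size is $s(B)=\sum_{j\in B}s_j$. We denote by $S$ the largest total size of a model and by $s_{\min}$ the smallest size of a block.

An architecture is \emph{nested} if its variants form a chain under inclusion. An early-exit network is the case in which the variants are initial segments of $[J]$. The \emph{stack} $\arch^n$ consists of $n$ copies of $\arch$, called segments, executed one after the other. Its variants are the sets $A^n=[n]\times A$ with $A\in\mathcal A$. For example, stacking a shared block followed by a choice of adapters gives a network with an adapter in every layer.

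An \emph{allocation} $x$ stores $x^v_{m,j}\in\{0,1,2,\dots\}$ copies of block $j$ of model $m$ on node $v$. The \emph{load} of $v$ is the total size of its copies. The allocation is \emph{feasible} if each load is at most $b^v$.

\subsection{Inference Requests}

A request type $\rho$ specifies a task $i$ and a simple path that ends at a repository. It also specifies an inaccuracy penalty $\alpha_\rho(m,A)\in[0,\infty]$ for each variant $A$ of each $m\in\mathcal M_i$. Penalties may differ between types. For instance, a difficult input may need a late exit.

An \emph{execution} $\xi$ chooses a model $m$ and a variant $A$. It assigns the blocks of $A$ to nodes of the path so that later blocks never go to earlier nodes. It is \emph{split} if it uses more than one node.

\subsection{Cost Model}

Let $q_\rho(\xi)\le\Delta$ be the cost of serving $\rho$ at the repository minus the cost of $\xi$. We call it the \emph{saving} of $\xi$. Let $\xi(v,m,A)$ be the execution that runs all of $A$ on $v$. The only property our policy needs is that, for each execution $\xi$ of $(m,A)$,
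\begin{equation}
q_\rho(\xi)\le q_\rho\big(\xi(v,m,A)\big)
\quad\text{for all $v$ used by $\xi$.}
\label{eq:P}
\end{equation}

A concrete model with this property charges the sum of four terms:
\begin{itemize}
\item the latency of the path up to the last node used;
\item the penalty $\alpha_\rho(m,A)$;
\item the largest processing delay $d^v_{m,A}$ of the variant among the nodes used;
\item a nonnegative \emph{hand-off overhead} for each link that carries an intermediate result.
\end{itemize}
On identical nodes the third term is just the running time of the variant. For unsplit executions this is the cost model of~\cite{idn}. Our hardness results use this concrete model with zero processing delays. By~\eqref{eq:P}, an execution that uses the repository saves nothing, so we ignore such executions.

\subsection{Serving Capacity and Allocation Gain}

In slot $t\in[T]$ there are $r^t_\rho$ requests of type $\rho$. Each copy on $v$ of a block of $m$ can process $l^{t,v}_{\rho,m}\le\min\{r^t_\rho,L_{\max}\}$ of them. As in~\cite{idn}, both quantities are integers chosen by an adversary. There are $R$ request types.

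A \emph{service plan} for $\rho$ assigns $n_\xi$ requests to each execution $\xi$, with $\sum_\xi n_\xi\le r^t_\rho$ and
\begin{equation}
\sum_{\xi\text{ runs block $j$ of $m$ on $v$}} n_\xi\;\le\; l^{t,v}_{\rho,m}\,x^v_{m,j}
\label{eq:cap}
\end{equation}
for all $v,m,j$. The other requests go to the repository. The \emph{gain} $G_t(x)$ is the sum over $\rho$ of the largest value of $\sum_\xi n_\xi q_\rho(\xi)$ over service plans.

\subsection{The Bundling Coefficient}

Suppose that the memory of each copy of block $j$ is reused to store $K_{j,B}$ fractional copies of each bundle $B$. A request that used to run variant $A$ passes one copy of each $j\in A$. We want it to pass, in total, $\gamma$ copies of bundles containing $A$. This leads to the constraints $K\ge0$ and
\begin{align}
\sum_B s(B)\,K_{j,B}&\le s_j && (j\in[J]),\label{eq:p1}\\
\sum_{j\in A}\sum_{B\supseteq A}K_{j,B}&\ge\gamma && (A\in\mathcal A).\label{eq:p2}
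\end{align}
We call such a $K$ a \emph{conversion of value $\gamma$}. The \emph{bundling coefficient} $\gamma(\arch)$ is the largest value of a conversion.

By linear programming duality, $\gamma(\arch)$ is also the minimum of $\sum_j\theta_js_j$ over $\theta\ge0$ and probability distributions $w$ on $\mathcal A$ such that
\begin{equation}
\sum_{A:\;j\in A\subseteq B} w_A\;\le\;\theta_j\,s(B)
\qquad\text{for all $j$ and $B$.}
\label{eq:dual}
\end{equation}

\begin{proposition}
\label{prop:gamma}
Every architecture has $0<\gamma\le1$. Moreover:
\begin{enumerate}
\item[(a)] $\gamma=1$ if and only if the variants are pairwise disjoint.
\item[(b)] A nested architecture has a conversion of value $1/e$ whose bundles are its own variants.
\item[(c)] For $J$ equal blocks with an exit after each block, $\gamma\le 1/e+1/H_J$, where $H_J=\sum_{j\le J}1/j$. For $J=2$, $\gamma=3/4$.
\item[(d)] If each variant consists of a common backbone of size $1$ and one of $N$ adapters of size $a$, then $\gamma=\frac1{1+Na}+\frac a{1+a}$.
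\item[(e)] $\gamma(\arch^n)=\gamma(\arch)$ for every $n$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:gamma}.

\section{\Bundle{} Algorithm}
\label{sec:algo}

\subsection{Algorithm Overview}

For each model $m$, fix a catalog $\mathcal B_m$ containing the bundles used by some conversion of value at least $\gamma$. A basic optimal solution of \eqref{eq:p1}--\eqref{eq:p2} uses at most $J+|\mathcal A|$ bundles. This program has size exponential in $J$, but it is solved once per architecture and does not depend on the network. For a nested architecture and $\gamma=1/e$, the catalog is simply the list of variants. Let $M$ be the number of pairs $(m,B)$ with $B\in\mathcal B_m$.

The policy has a parameter $\beta>0$, and $\beta=1$ corresponds to the original budgets. Node $v$ keeps a probability vector $p^v$ on the $M$ pairs. Its fractional state is
\begin{equation}
y^v_{m,B}=\beta\, b^v\,p^v_{m,B}/s(B).
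\label{eq:y}
\end{equation}
Let $q_\rho(v,m,B)$ be the largest saving of an execution $\xi(v,m,A)$ with $A\subseteq B$. We set it to zero if there is no such execution with positive saving, and in particular if $v$ is off the path or $m$ serves another task. For $\tau\ge0$, define
\begin{align}
Y^t_\rho(\tau,y)&=\sum_{(v,m,B):\;q_\rho(v,m,B)>\tau} l^{t,v}_{\rho,m}\,y^v_{m,B},\\
F_t(y)&=\sum_{\rho}\int_0^\infty r^t_\rho\Big(1-e^{-Y^t_\rho(\tau,y)/r^t_\rho}\Big)\,d\tau .
\label{eq:F}
\end{align}
Here and below, sums over $\rho$ range over types with $r^t_\rho>0$. The function $F_t$ is concave and nondecreasing. Algorithm~\ref{alg:bundle} performs exponentiated gradient ascent on it.

\begin{algorithm}[t]
\caption{\Bundle{} on node $v$}
\label{alg:bundle}
\begin{algorithmic}[1]
\State $p^v\gets$ the uniform distribution
\State $\eta\gets \frac{s_{\min}}{RL_{\max}\Delta}\sqrt{8\ln M/T}$
\For{$t=1,\dots,T$}
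\State Compute $y^v$ from \eqref{eq:y}, round it, and store the result
\State Serve requests with the stored bundles
\State Compute $g^v_t$ from \eqref{eq:grad}
\State Multiply each $p^v_{m,B}$ by $\exp\big(\eta\, g^v_{t,m,B}/s(B)\big)$
\State Normalize $p^v$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Gradient Computation}

The partial derivatives of $F_t$ at the current state $y_t$ are
\begin{equation}
g^v_{t,m,B}=\sum_\rho l^{t,v}_{\rho,m}\int_0^{q_\rho(v,m,B)}e^{-Y^t_\rho(\tau,y_t)/r^t_\rho}\,d\tau .
\label{eq:grad}
\end{equation}
The step function $Y^t_\rho(\cdot,y_t)$ depends only on the nodes of the path of $\rho$. One control message can accumulate it on the way to the repository and distribute it on the way back. No other communication is needed for the update.

\subsection{State Rounding}

Node $v$ first stores $\lfloor y^v_{m,B}\rfloor$ copies of each bundle. It then rounds the fractional parts with \textsc{DepRound}~\cite{byrka}, independently of the other nodes. While two coordinates are fractional, this procedure moves them in opposite directions by a random step of mean zero. The step preserves their total size and makes at least one of them integral. If one fractional coordinate remains, it is rounded up with probability equal to its value. We call the copy added in this last step the \emph{extra copy}.

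Each stored bundle has its own copies of its blocks. A request is served by the unsaturated bundle with the largest saving on its path, as in~\cite{idn}. Thus no execution is split.

\section{Theoretical Guarantees}
\label{sec:guarantees}

For a policy that stores $x_t$ before slot $t$ is revealed, the $\psi$-regret is the supremum, over sequences of requests and capacities, of
\[
\psi\max_{x\text{ feasible}}\sum_{t=1}^TG_t(x)-\E\Big[\sum_{t=1}^TG_t(x_t)\Big].
\]
The benchmark may place individual blocks anywhere and may split every execution.

\begin{theorem}
\label{th:regret}
Assume~\eqref{eq:P}, and suppose that each catalog contains the bundles of a conversion of value at least $\gamma$. For every $\beta>0$, \Bundle{} keeps the load of each node $v$ below $\beta b^v+S$. Its $(1-e^{-\beta\gamma})$-regret is at most
\[
\frac{\beta RL_{\max}\Delta\sum_v b^v}{s_{\min}}\sqrt{\frac{T\ln M}{2}} .
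\]
The bound holds even if only unsplit executions count toward the gain of the policy.
\end{theorem}

\begin{proof}[Proof sketch]
Apply the conversion to every block copy of the benchmark. A request that the benchmark serves then meets $\beta\gamma$ fractional copies of bundles that save at least as much. The resulting state has an $F_t$-value of at least $1-e^{-\beta\gamma}$ times the benchmark gain in every slot. Online learning competes with this state, and rounding collects at least $F_t$ in expectation. Appendix~\ref{app:regret} gives the full proof.
\end{proof}

\begin{corollary}[strict budgets]
\label{cor:strict}
Under the assumptions of Theorem~\ref{th:regret}, $O(\sqrt T)$ $\psi$-regret is achievable with feasible allocations in every slot, for
\begin{enumerate}
\item[(a)] $\psi=1-e^{-(1-1/k)\gamma}$, if $b^v\ge kS$ for all $v$ and $k>1$;
\item[(b)] $\psi=(1-e^{-\gamma})/2$, if $b^v\ge S$ for all $v$.
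\end{enumerate}
\end{corollary}

The next theorem shows that the ratio of Theorem~\ref{th:regret} is optimal for each architecture separately. It applies to all policies, including those that split.

\begin{theorem}
\label{th:hard}
Fix an architecture $\arch$ with coefficient $\gamma$, and numbers $\beta>0$, $k\ge1$ and $\varepsilon\in(0,1)$. Consider single-slot instances with one model per task, zero processing delays, capacities $l^{v}_{\rho,m}=r_\rho$, and budgets $b^v\ge kS$, in either of two classes:
\begin{enumerate}
\item[(a)] all models have architecture $\arch$, and each hand-off overhead is $0$ or $1$;
\item[(b)] all models have architecture $\arch^n$, for any fixed $n\ge n_0(\arch,\beta,\varepsilon)$, and all hand-off overheads are $0$.
\end{enumerate}
In each class it is NP-hard to distinguish the following cases.

\emph{Yes:} some feasible allocation has gain $1$ per request.

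\emph{No:} every allocation with loads at most $\beta b^v+S$ has gain at most $1-e^{-\beta\gamma}+\varepsilon$ per request.

Hence, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy with these loads has $(1-e^{-\beta\gamma}+2\varepsilon)$-regret bounded by $T^{1-c}$ times a polynomial in the instance size, for any constant $c>0$.
\end{theorem}

\begin{proof}[Proof sketch]
We reduce from Label Cover. There is one class of nodes for each block, and the variant of a request is drawn from the optimal dual distribution $w$. A satisfying labeling tells the nodes how to line up the blocks of each request at one site. Without such a labeling, the contents that a request meets are close to a Poisson process. Inequality~\eqref{eq:dual} bounds the average rate of useful points by about $\beta\gamma$. Appendix~\ref{app:hard} gives the full proof.
\end{proof}

Since $k$ is arbitrary, Corollary~\ref{cor:strict}(a) is also optimal as $k\to\infty$. Table~\ref{tab:values} lists some thresholds. Its first row shows that splitting alone leaves the ratio of~\cite{idn} intact. By Proposition~\ref{prop:gamma}(a), the ratio drops as soon as two variants share a block.

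\begin{table}[t]
\centering
\caption{Exact thresholds for $\beta=1$, with arbitrary paths, hand-off overheads, and an excess of one model per node.}
\label{tab:values}
\begin{tabular}{lcc}
\toprule
Architecture & $\gamma$ & $1-e^{-\gamma}$\\
\midrule
Disjoint variants & $1$ & $0.632$\\
Two equal blocks, two exits & $3/4$ & $0.528$\\
$J$ equal blocks, $J$ exits, $J\to\infty$ & $1/e$ & $0.308$\\
Backbone, $100$ adapters of size $0.01$ & $0.510$ & $0.399$\\
Backbone, $N$ adapters of size $N^{-1/2}$ & $\frac{2}{1+\sqrt N}$ & $\sim\frac{2}{\sqrt N}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[nested variants]
\label{cor:nested}
Assume~\eqref{eq:P} and allow loads up to $\beta b^v+S$. Over all nested architectures, with any number of blocks, the ratio $1-e^{-\beta/e}$ is achievable in polynomial time with $O(\sqrt T)$ regret. Every larger ratio is NP-hard in the sense of Theorem~\ref{th:hard}, even when all hand-off overheads are zero. With overheads, it is NP-hard already for early-exit networks with equal blocks.
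\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{th:regret} and Proposition~\ref{prop:gamma}(b). For the others, apply Theorem~\ref{th:hard} to the architecture of Proposition~\ref{prop:gamma}(c) with $J$ large. Its stacks are nested.
\end{proof}

Finally, the condition $b^v\ge S$ in Corollary~\ref{cor:strict} cannot be dropped.

\begin{theorem}
\label{th:nofit}
Suppose that each model has two unit blocks and the single variant $\{1,2\}$, that each node has a strict budget of $1$, and that all hand-off overheads are zero. Then, on arbitrary paths, it is NP-hard to approximate the optimal gain within any positive constant ratio.
\end{theorem}

The proof is in Appendix~\ref{app:nofit}.

\section{Conclusions}

Under property~\eqref{eq:P}, one linear program captures the effect of split execution on the worst-case ratio of an IDN. Its value $\gamma$ turns the threshold $1-1/e$ into $1-e^{-\gamma}$. Its primal solution tells the policy which bundles to store. In this worst-case sense, the freedom to split is worth a factor $1/\gamma$ in memory, which is at most $e$ for nested variants.

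The results have limits. Property~\eqref{eq:P} excludes splits that shorten an execution, for example by compressing the input or by matching blocks to specialized hardware. Capacities are exogenous, as in~\cite{idn}. The hard instances use long, unrestricted paths, so better ratios may be possible on restricted topologies. For a fixed architecture with free hand-offs, we prove that $1-e^{-\gamma}$ is achievable, but we prove it optimal only in the limit of deep stacks.

\newpage
\onecolumn
\appendices

\section{Proof of Proposition~\ref{prop:gamma}}
\label{app:gamma}

The choice $K_{j,[J]}=s_j/s([J])$ shows that $\gamma>0$. For any conversion and any variant $A$,
\[
\sum_{j\in A}\sum_{B\supseteq A}K_{j,B}
\le\sum_{j\in A}\sum_{B}\frac{s(B)}{s(A)}K_{j,B}\le1 ,
\]
so $\gamma\le1$.

(a) Equality in the last display holds exactly when every $j\in A$ spends all of $s_j$ on the bundle $B=A$. This can be arranged for all variants at once if and only if no block belongs to two of them.

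(b) Let the variants be $A_1\subset\dots\subset A_N$, with sizes $S_1<\dots<S_N$. Represent the blocks by disjoint intervals $I_j$ of length $s_j$, arranged so that the blocks of $A_h$ fill $(0,S_h]$ for every $h$. For $z\in[S_1/e,S_N]$, let $h(z)$ be the largest $h$ with $S_h\le ez$. Define
\[
K_{j,A_h}=\int_{\{z\in I_j:\;z\ge S_1/e,\;h(z)=h\}}\frac{dz}{ez}.
\]
Since $S_{h(z)}\le ez$, we have $\sum_hS_hK_{j,A_h}\le|I_j|=s_j$. This is~\eqref{eq:p1}. Every $z\in[S_h/e,S_h]$ lies in a block of $A_h$ and satisfies $h(z)\ge h$. Hence the left side of~\eqref{eq:p2} for $A_h$ is at least $\int_{S_h/e}^{S_h}dz/(ez)=1/e$.

(c) Take unit blocks and the variants $[h]$, $h\in[J]$. Set
\[
w_{[h]}=\frac1{hH_J},\qquad \theta_1=\frac1{H_J},\qquad
\theta_j=\frac1{e(j-1)H_J}\quad(j\ge2).
\]
Given $B$, let $h\ge0$ be the largest integer with $[h]\subseteq B$, so that $s(B)\ge h$. The left side of~\eqref{eq:dual} is zero if $h<j$. Otherwise it equals $(H_h-H_{j-1})/H_J$. For $j=1$, inequality~\eqref{eq:dual} follows from $H_h\le h$. For $j\ge2$, it follows from
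\[
H_h-H_{j-1}\le\ln\frac h{j-1}\le\frac h{e(j-1)} .
\]
Thus $\gamma\le\sum_j\theta_j\le1/H_J+1/e$.

For $J=2$, the conversion $K_{1,\{1\}}=1/2$, $K_{1,\{1,2\}}=1/4$, $K_{2,\{1,2\}}=1/2$ has value $3/4$. The dual solution $w=(1/2,1/2)$, $\theta=(1/2,1/4)$ has the same value.

(d) Let the backbone buy $1/(1+Na)$ copies of the whole model. Let each adapter buy $a/(1+a)$ copies of its own variant. This conversion has the stated value. For the dual, take $w$ uniform, $\theta=1/(1+Na)$ for the backbone, and $\theta=1/(N(1+a))$ for each adapter. Only bundles consisting of the backbone and $d\ge1$ adapters matter. For them, \eqref{eq:dual} reads $d/N\le(1+da)/(1+Na)$ and $1/N\le(1+da)/(N(1+a))$. Both hold for $1\le d\le N$, and the dual value equals the primal one.

(e) If $K$ is a conversion for $\arch$, then $K'_{(h,j),[n]\times B}=K_{j,B}/n$ is a conversion for $\arch^n$ with the same value. Conversely, given a dual solution $(w,\theta)$ for $\arch$, use $w$ and $\theta'_{(h,j)}=\theta_j/n$. For a bundle $B$ of $\arch^n$, let $B^\circ$ be the set of blocks of $\arch$ that it contains in every segment. Then $A^n\subseteq B$ if and only if $A\subseteq B^\circ$, and $s(B)\ge n\,s(B^\circ)$. So~\eqref{eq:dual} holds, with the same objective value. \qed

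\section{Proofs of Theorem~\ref{th:regret} and Corollary~\ref{cor:strict}}
\label{app:regret}

\subsection{From Split Allocations to Bundles}

\begin{lemma}
\label{lem:convert}
For every feasible allocation $x$ there is a state $y^*$ of the form~\eqref{eq:y}, independent of $t$, such that $F_t(y^*)\ge(1-e^{-\beta\gamma})G_t(x)$ for all $t$.
\end{lemma}

\begin{proof}
Let $K^m$ be a conversion of value at least $\gamma$ supported on $\mathcal B_m$. Set
\[
y^v_{m,B}=\beta\sum_jx^v_{m,j}K^m_{j,B}.
\]
By~\eqref{eq:p1}, the total size of $y^v$ is at most $\beta b^v$. Increase coordinates until equality holds, and call the result $y^*$. Since $F_t$ is nondecreasing, it suffices to bound $F_t(y)$.

Fix $t$ and $\rho$, and take an optimal service plan $(n_\xi)$ for $x$ that uses only executions with positive saving. Write $m_\xi$ and $A_\xi$ for the model and variant of $\xi$, and $v_\xi(j)$ for the node that runs block $j$. Let $N(\tau)=\sum_{\xi:\,q_\rho(\xi)>\tau}n_\xi$. The plan has value $\int_0^\infty N(\tau)\,d\tau$. We have
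\begin{align*}
Y^t_\rho(\tau,y)
&=\beta\sum_{v,m,j}l^{t,v}_{\rho,m}x^v_{m,j}\sum_BK^m_{j,B}\,\one\{q_\rho(v,m,B)>\tau\}\\
&\ge\beta\sum_\xi n_\xi\sum_{j\in A_\xi}\sum_BK^{m_\xi}_{j,B}\,\one\{q_\rho(v_\xi(j),m_\xi,B)>\tau\}\\
&\ge\beta\sum_{\xi:\,q_\rho(\xi)>\tau}n_\xi\sum_{j\in A_\xi}\sum_{B\supseteq A_\xi}K^{m_\xi}_{j,B}
\;\ge\;\beta\gamma N(\tau).
\end{align*}
The three inequalities use \eqref{eq:cap}, \eqref{eq:P} and \eqref{eq:p2}, in this order. Since $0\le N(\tau)\le r^t_\rho$, concavity gives
\[
r^t_\rho\big(1-e^{-\beta\gamma N(\tau)/r^t_\rho}\big)\ge(1-e^{-\beta\gamma})N(\tau).
\]
Integrating over $\tau$ and summing over $\rho$ proves the lemma.
\end{proof}

\subsection{Rounding}

For an integer vector $X$ of bundle copies, serving requests in decreasing order of saving, without splitting, yields
\[
\widetilde G_t(X)=\sum_\rho\int_0^\infty\min\{r^t_\rho,\,Y^t_\rho(\tau,X)\}\,d\tau .
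\]
This is the value of a valid service plan, so it is at most the gain of the corresponding block allocation.

\begin{lemma}
\label{lem:round}
If $X$ is obtained by rounding a state $y$, then the load of $v$ is below $\beta b^v+S$, and $\E[\widetilde G_t(X)]\ge F_t(y)$.
\end{lemma}

\begin{proof}
The pairwise steps preserve the total size $\beta b^v$, and the last step adds less than $S$.

Fix $\rho$ and $\tau$, and let $c$ range over triples $(v,m,B)$. Put $a_c=l^{t,v}_{\rho,m}/r^t_\rho$ if $q_\rho(v,m,B)>\tau$, and $a_c=0$ otherwise. Then $a_c\in[0,1]$, and
\[
\min\Big\{1,\sum_ca_cX_c\Big\}\ge1-\prod_c(1-a_c)^{X_c}.
\]
Let $f_c$ be the fractional part of $y_c$, and consider $\prod_c(1-a_cf_c)$. Along a direction that increases one coordinate and decreases another, this product is a quadratic with nonpositive leading coefficient. It is therefore concave, and a pairwise step does not increase its expectation. The last step leaves the expectation unchanged. Hence
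\[
\E\prod_c(1-a_c)^{X_c}\le\prod_c(1-a_c)^{\lfloor y_c\rfloor}(1-a_cf_c)\le\exp\Big(-\sum_ca_cy_c\Big).
\]
Combine the two displays, multiply by $r^t_\rho$, integrate over $\tau$, and sum over $\rho$.
\end{proof}

\subsection{Regret}

We use the standard bound for exponential weights~\cite[Theorem~2.2]{cbl}. With $M$ actions, payoffs in $[0,P]$ and learning rate $P^{-1}\sqrt{8\ln M/T}$, the regret against any fixed distribution is at most $P\sqrt{T\ln M/2}$.

By~\eqref{eq:grad}, the payoffs $g^v_{t,m,B}/s(B)$ lie in $[0,P]$ with $P=RL_{\max}\Delta/s_{\min}$. Let $y^*$ be given by Lemma~\ref{lem:convert} for the best feasible allocation, and let $p^*$ correspond to it through~\eqref{eq:y}. By concavity,
\[
\sum_t\big(F_t(y^*)-F_t(y_t)\big)
\le\sum_v\beta b^v\sum_t\sum_{m,B}\frac{g^v_{t,m,B}}{s(B)}\big(p^{*v}_{m,B}-p^v_{t,m,B}\big)
\le\beta P\sqrt{\frac{T\ln M}2}\sum_vb^v .
\]
Together with Lemmas~\ref{lem:convert} and~\ref{lem:round}, this proves Theorem~\ref{th:regret}. \qed

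\subsection{Strict Budgets}

For part (a) of Corollary~\ref{cor:strict}, take $\beta=1-1/k$. Then $\beta b^v+S\le b^v$.

For part (b), take $\beta=1$. After rounding, each node tosses a fair coin. It keeps either its extra copy alone, if there is one, or all its other copies. Both choices are feasible, and each copy is kept with probability $1/2$. For $0\le Y'\le Y$ with $Y>0$, we have $\min\{r,Y'\}\ge(Y'/Y)\min\{r,Y\}$. So at least half of $\widetilde G_t$ is retained in expectation. \qed

\section{Proof of Theorem~\ref{th:hard}}
\label{app:hard}

\subsection{Label Cover}

An instance of Label Cover consists of a simple biregular bipartite graph with sides $U$ and $Z$, alphabets $\Sigma$ and $\mathbb Z_Q$, and a map $\pi_{uz}:\mathbb Z_Q\to\Sigma$ for each edge. A labeling $\ell$ gives each $u\in U$ a label in $\Sigma$ and each $z\in Z$ a label in $\mathbb Z_Q$. It satisfies the edge $uz$ if $\pi_{uz}(\ell(z))=\ell(u)$.

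\begin{theorem}[\cite{raz,khot}]
\label{th:lc}
For every $\delta>0$ there are constant alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\delta$ can be satisfied. This remains true for \emph{smooth} instances, in which $\Prb_u[\pi_{uz}(a)=\pi_{uz}(a')]\le\delta$ for all $z$ and all $a\ne a'$, where $u$ is a uniform neighbor of $z$.
\end{theorem}

Smoothness is used only in Appendix~\ref{app:nofit}.

\subsection{The Construction}

The construction takes an architecture with $J$ blocks and total size $S$, a rational distribution $w$ on its variants, and an integer $D$.

\emph{Nodes and tasks.} There is a compute node $(z,a,j)$ for each $z\in Z$, $a\in\mathbb Z_Q$ and $j\in[J]$. We call $j$ its class and give it the budget $Ds_j$. For each \emph{shift} $\sigma\in\mathbb Z_Q$ there are $D$ tasks, each with one model. For a task with shift $\sigma$, node $(z,a,j)$ \emph{represents} the label $a+\sigma$ of $z$.

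\emph{Requests.} We describe a random request.
\begin{enumerate}
\item Choose independently a uniform task $i$, a uniform $u\in U$, and a variant $A$ with law $w$. Let $\sigma$ be the shift of $i$. The request has penalty $0$ for $A$ and $\infty$ for the other variants.
\item For each $c\in\Sigma$ and $j\in[J]$, choose an independent uniform neighbor $z_{c,j}$ of $u$. The \emph{cell} $(c,j)$ is the set of nodes $(z_{c,j},a,j)$ with $\pi_{uz_{c,j}}(a+\sigma)=c$.
\item The \emph{site} $c$ is the concatenation of the cells $(c,j)$ with $j\in A$, in increasing order of $j$. Inside a cell, nodes appear in a fixed order.
\item The path visits the sites in uniformly random order. It has a private router before each site and after the last one. It then goes to the repository.
\end{enumerate}
Different cells are disjoint, so the path is simple. The link to the repository has latency $1$, and all other links have latency $0$. Links between compute nodes have no hand-off overhead. Links incident to routers have overhead $1$ in case~(a) and $0$ in case~(b).

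The alphabets, $J$ and $D$ are constants. So there are polynomially many outcomes, and their probabilities have a common denominator of polynomial magnitude. We create one request type per outcome, with a number of requests proportional to its probability. The gain per request is then the probability that the random request is \emph{served}, meaning that it has an execution of saving $1$ on stored blocks.

\emph{Completeness.} Suppose that $\ell$ satisfies all edges. On node $(z,a,j)$, store block $j$ of each of the $D$ tasks with shift $\ell(z)-a$. This allocation is feasible. In the site $c=\ell(u)$, each cell $(c,j)$ contains the node that represents $\ell(z_{c,j})$, and this node stores block $j$ of the requested task. The blocks of $A$ thus appear in order within one site, and every request is served.

\subsection{Poisson Approximation}

From now on, assume that at most a fraction $\delta$ of the edges can be satisfied. Fix an allocation with loads at most $\beta b^v+S$. A node of class $j$ has load at most $\beta'Ds_j$, where
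\[
\beta'=\beta+\frac{S}{Ds_{\min}}.
\]
Put $C_0=\beta'S/s_{\min}$. The \emph{content} of a cell is the set of blocks of the requested task stored on its nodes. A cell is \emph{occupied} if its content is nonempty. Given $i$ and $u$, let $p_{c,j,B}$ be the probability that cell $(c,j)$ has content $B\neq\emptyset$, and set
\[
\lambda_{j,B}=\sum_{c\in\Sigma}p_{c,j,B}.
\]
These rates depend on $(i,u)$ but not on $A$. Given $(i,u,A)$, let $\Pi$ be a Poisson process on the time interval $[0,1]$ in which points with content $B$ arrive at rate $\sum_{j\in A}\lambda_{j,B}$.

\begin{lemma}
\label{lem:poisson}
For each class $j$,
\begin{equation}
\E_{i,u}\sum_Bs(B)\lambda_{j,B}\le\beta's_j .
\label{eq:rates}
\end{equation}
Moreover, the random request can be coupled with $\Pi$ so that the following holds with probability at least $1-\zeta$, where $\zeta=\big(2JC_0\sqrt{C_0\delta}\big)^{1/2}$. No site has two occupied cells, and the contents of the occupied cells, in path order, are the contents of the points of $\Pi$, in time order.
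\end{lemma}

\begin{proof}
Let $W_i(z,j)$ be the total size of the copies of blocks of task $i$ on the $Q$ nodes $(z,\cdot,j)$. There are $QD$ tasks, so $\E_iW_i(z,j)\le\beta's_j$. For a fixed neighbor $z$ of $u$, the sets $\pi_{uz}^{-1}(c)$ partition the labels. Therefore $\sum_Bs(B)\lambda_{j,B}$ is at most the average of $W_i(z,j)$ over the neighbors $z$ of $u$. By biregularity, a uniform neighbor of a uniform $u$ is uniform in $Z$. This proves~\eqref{eq:rates}. It follows that $\Lambda=\sum_{j,B}\lambda_{j,B}$ satisfies $\E\Lambda\le C_0$.

Next we show that each cell is unlikely to be occupied. Let $\mathcal L_i(z)$ be the set of labels represented by the nodes $(z,\cdot,\cdot)$ that store a block of $i$. Its size is at most $\sum_jW_i(z,j)/s_{\min}$, so $\E_{i,z}|\mathcal L_i(z)|\le C_0$. Given $(i,u)$, define
\[
p^*=\max_{c\in\Sigma}\;\Prb_z\big[c\in\pi_{uz}(\mathcal L_i(z))\big],
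\]
where $z$ is a uniform neighbor of $u$. Fix $\kappa>0$ and a task $i$. Label each $z$ with a uniform element of its list, or arbitrarily if the list is empty. Label each $u$ with a value $c$ that maximizes
\[
\Prb_z\big[\,|\mathcal L_i(z)|\le\kappa\text{ and }c\in\pi_{uz}(\mathcal L_i(z))\big].
\]
The expected fraction of satisfied edges is at least $1/\kappa$ times the average over $u$ of this maximum. That average is therefore at most $\kappa\delta$. Longer lists have probability at most $C_0/\kappa$, by Markov's inequality. Taking $\kappa=\sqrt{C_0/\delta}$ gives
\[
\E_{i,u}\,p^*\le\kappa\delta+C_0/\kappa=2\sqrt{C_0\delta}.
\]

The coupling is the classical one~\cite{lecam}. Fix $(i,u,A)$, and generate the order of the sites by giving them independent uniform times in $[0,1]$. Let $P_c=\sum_{j\in A}\sum_Bp_{c,j,B}$, so that $P_c\le Jp^*$ and $\sum_cP_c\le\Lambda$. Compare the occupied cells of site $c$, marked with its time, to a Poisson process on $[0,1]$ with rates $p_{c,j,B}$ for $j\in A$. Suppose $P_c\le1$. Each of the two processes is empty with probability at least $1-P_c$. For every $(j,B)$, each consists of a single point of type $(j,B)$, at a uniform time, with probability at least $p_{c,j,B}(1-P_c)$. So they can be made equal, with at most one point, with probability at least
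\[
(1-P_c)+P_c(1-P_c)=1-P_c^2 .
\]
This bound is trivial when $P_c>1$. The sites are independent, and the Poisson processes add up to $\Pi$. Hence the coupling fails with probability at most
\[
\min\Big\{1,\sum_cP_c^2\Big\}\le\min\{1,Jp^*\Lambda\}\le\sqrt{Jp^*\Lambda}.
\]
By the Cauchy--Schwarz inequality, the expectation of the last quantity is at most $\zeta$.
\end{proof}

\subsection{Soundness in Case (a)}

Let $(w,\theta)$ be a rational optimal solution of the dual program~\eqref{eq:dual}, and apply the construction to $\arch$ and $w$. An execution that uses two sites pays an overhead of at least $1$ and saves nothing. So, when the coupling succeeds, the request is served only if $\Pi$ has a point whose content includes $A$. Such points arrive at rate
\[
Y_A=\sum_{j\in A}\sum_{B\supseteq A}\lambda_{j,B}.
\]
By \eqref{eq:dual} and \eqref{eq:rates},
\[
\E\,Y_A=\E_{i,u}\sum_{j,B}\lambda_{j,B}\sum_{A:\,j\in A\subseteq B}w_A
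\le\sum_j\theta_j\,\E_{i,u}\sum_Bs(B)\lambda_{j,B}\le\beta'\gamma .
\]
By Jensen's inequality, the gain per request is at most $\zeta+\E[1-e^{-Y_A}]\le\zeta+1-e^{-\beta'\gamma}$.

Choose $D$ so that $\beta'\le\beta+\varepsilon/3$ and $Ds_{\min}\ge kS$. Then choose $\delta$ so that $\zeta\le\varepsilon/3$. Since $\gamma\le1$, the gain per request is at most $1-e^{-\beta\gamma}+\varepsilon$.

\subsection{Soundness in Case (b)}

Keep the dual solution $(w,\theta)$ of $\arch$. Let $S_0$ be the total size of $\arch$, and set
\[
C=(\beta+1)S_0/s_{\min},\qquad n\ge n_0=\lceil36C/\varepsilon^2\rceil .
\]
Apply the construction to $\arch^n$, giving the variant $A^n$ probability $w_A$. Blocks and node classes are now pairs $(h,j)$, where $h\in[n]$ is a segment and $j$ is a block of $\arch$. Choose $D$ and then $\delta$ as above, for the architecture $\arch^n$. In particular $\beta'\le\beta+1$.

A request can now combine blocks from different sites. We show that it can do so in only a small fraction of the segments.

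Given $(i,u)$, define the rate of a block $f$ of $\arch^n$ as
\[
\mu_f=\sum_{(h,j)}\sum_{B\ni f}\lambda_{(h,j),B}.
\]
Points of $\Pi$ that contain $f$ arrive at rate at most $\mu_f$. Summing~\eqref{eq:rates} over all classes gives $\E\sum_f\mu_f\le\beta'nS_0/s_{\min}\le nC$. Call a segment \emph{dense} if one of its blocks has rate above $\sqrt{nC}$. The number $N_1$ of dense segments satisfies $\E N_1\le\sqrt{nC}$.

Consider the greedy procedure that scans the points of $\Pi$ in time order. At each point it runs the pending blocks of $A^n$, in order, for as long as they belong to the content of that point. By induction on the points, it is never behind any execution on the same contents. So, when the coupling succeeds and the request is served, the greedy procedure finishes.

Let $N_2$ be the number of points at which the procedure makes progress and starts from a block of a segment that is not dense. The pending block is determined by the past of $\Pi$. Such points therefore occur at a conditional rate of at most $\sqrt{nC}$ at all times, and $\E N_2\le\sqrt{nC}$.

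For a bundle $B$ of $\arch^n$, let $B_h=\{j:(h,j)\in B\}$. Let $N_3$ be the number of segments $h$ for which $\Pi$ has a point whose content $B$ satisfies $B_h\supseteq A$. Such points arrive at rate
\[
Y_{A,h}=\sum_{h'\in[n]}\sum_{j\in A}\;\sum_{B:\,B_h\supseteq A}\lambda_{(h',j),B}.
\]
Apply~\eqref{eq:dual} to each $B_h$, and use $\sum_hs(B_h)=s(B)$ and~\eqref{eq:rates}. This gives
\[
\sum_h\E\,Y_{A,h}\le\sum_{h',j}\theta_j\,\E_{i,u}\sum_Bs(B)\lambda_{(h',j),B}\le n\beta'\gamma .
\]
By Jensen's inequality, $\E N_3\le n(1-e^{-\beta'\gamma})$.

Suppose that the greedy procedure finishes, and consider any segment. If its blocks in $A^n$ are all run at one point, the segment is counted by $N_3$. Otherwise the procedure starts from a block of this segment at some point. Then either the segment is counted by $N_1$, or that point is counted by $N_2$. Different segments give different points. Hence $N_1+N_2+N_3\ge n$. By Markov's inequality, the gain per request is at most
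\[
\zeta+\frac{\E[N_1+N_2+N_3]}{n}\le\zeta+2\sqrt{C/n}+1-e^{-\beta'\gamma}\le1-e^{-\beta\gamma}+\varepsilon .
\]

\subsection{Online Policies}

Suppose that a policy as in the theorem exists. Present the same batch in each of $T$ slots. For a polynomially large $T$, its regret is at most $\varepsilon/2$ per request. In the Yes case, the allocation of a uniformly chosen slot then has expected gain at least $1-e^{-\beta\gamma}+3\varepsilon/2$ per request. This gain is at most $1$, so it exceeds $1-e^{-\beta\gamma}+\varepsilon$ with probability at least $\varepsilon/2$. In the No case it never does. On our instances the gain can be computed by scanning each path. Repeating the test gives an RP algorithm for an NP-hard problem. \qed

\section{Proof of Theorem~\ref{th:nofit}}
\label{app:nofit}

Fix an integer $H$, and take a smooth instance from Theorem~\ref{th:lc} with $\delta=8^{-H}/2$. There is a node $(z,a,j)$ of budget $1$ for each $z\in Z$, $a\in\mathbb Z_Q$ and $j\in\{1,2\}$. There is one task for each shift $\sigma\in\mathbb Z_Q$.

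For each \emph{scale} $\nu\in\{1,1/2,\dots,2^{-(H-1)}\}$, we create requests of total weight $1/\nu$, distributed as follows.
\begin{enumerate}
\item Choose a uniform task $\sigma$, a uniform $u\in U$, and two independent uniform neighbors $z_1,z_2$ of $u$.
\item Call the $2Q$ nodes $(z_1,\cdot,1)$ and $(z_2,\cdot,2)$ \emph{candidates}. The \emph{color} of the candidate $(z_j,a,j)$ is $\pi_{uz_j}(a+\sigma)$.
\item Select each color independently with probability $\nu$.
\item The path starts at a router. It visits the candidates of class $1$ with selected colors, then those of class $2$ with selected colors, and then the repository.
\end{enumerate}
Only the link to the repository has a cost, equal to $1$, and capacities are not binding. The weights can be scaled to integer request counts of polynomial magnitude.

\emph{Completeness.} Given a labeling $\ell$ that satisfies all edges, store on $(z,a,j)$ block $j$ of the task $\ell(z)-a$. A request is served whenever the color $\ell(u)$ is selected. Each scale contributes at least $1$, so the gain is at least $H$.

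\emph{Soundness.} Fix a feasible allocation. Given $(\sigma,u,z_1,z_2)$, let $N$ be the number of candidates that store a block of task $\sigma$. The $2Q$ candidates store at most $2Q$ blocks, and there are $Q$ tasks, so $\E N\le2$. Since each node stores at most one block, a served request must visit two of these $N$ nodes. We bound the conditional gain, summed over all scales, in three cases.

If $N>2^H$, it is at most $\sum_\nu1/\nu<2^H<N$.

If $N\le2^H$ and the $N$ nodes have distinct colors, it is zero for $N=0$, and otherwise at most
\[
\sum_\nu\frac1\nu\min\{1,N^2\nu^2\}\le\sum_{\nu\le1/N}N^2\nu+\sum_{\nu>1/N}\frac1\nu\le4N .
\]

In the remaining case, $N\le2^H$ and two of the nodes share a color. Let $\mathcal L_j(z)$ be the set of labels $a+\sigma$ such that $(z,a,j)$ stores a block of the task. Only lists of size at most $2^H$ are involved. By smoothness and a union bound, a shared color within one of the two classes has probability at most $2\binom{2^H}{2}\delta\le4^H\delta$.

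For a shared color across the classes, fix the task and define a random labeling. Label each $z$ uniformly from $\mathcal L_2(z)$. Label each $u$ with the image under $\pi_{uz_1}$ of a uniform element of $\mathcal L_1(z_1)$, for a uniform neighbor $z_1$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $4^{-H}$ times the probability that $N\le 2^H$ and a color is shared across the classes. That probability is therefore at most $4^H\delta$.

The remaining case thus contributes at most $2^H\cdot2\cdot4^H\delta=1$. In total the gain is at most $4\,\E N+1\le9$. It is therefore NP-hard to distinguish an optimal gain of at least $H$ from one of at most $9$. Since $H$ is arbitrary, the theorem follows. \qed

\end{document}
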